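# The price of a data-driven threshold in controlling the number of significant effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of the number of significant effects (NSE) gives a lower confidence bound for the number of non-true nulls with p-value below a pre-specified threshold $\gamma$. We ask what it costs to choose $\gamma$ from the data by maximizing $F_m(\gamma)-\gamma/q$, where $F_m$ is the empirical distribution function of the $m$ p-values and $0<q\le1$. We assume independent and identically distributed p-values, a concave alternative distribution, a null proportion bounded away from zero, and a search range in $(0,1/2]$ whose lower end is of larger order than $1/m$. Then the existing rules control the NSE asymptotically, uniformly over the model, once the normal quantile is replaced by that of $\sqrt q\,\chi_3+\sqrt{1-q}\,N(0,1)$. When the lower end is $o(m^{-1/3})$, no smaller constant works for the Storey and Dalmasso plug-in rules, nor for SGoF with $q<1$; in these cases no constant works without concavity. The proof rests on a sharp inequality for Brownian motion and the Brownian bridge: under any concave drift, the standardized noise at the maximizer is stochastically smaller than $\chi_3$.

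*Key words:* Asymptotic theory; Brownian motion; Selective inference; Sequential goodness-of-fit; Winner's curse.

## 1 Introduction

Consider $m$ null hypotheses $H_{0i}$ with p-values $p_i$, $1\le i\le m$. De Uña-Álvarez (2023) calls a non-true null with $p_i\le\gamma$ a *$\gamma$-significant effect*. A procedure controls the number of significant effects (NSE) if, with probability $1-\alpha$, it rejects no more hypotheses than there are such effects. Equivalently, the false positives do not outnumber the false negatives below $\gamma$. His rules count the p-values below $\gamma$, subtract the estimated number of true nulls among them, and subtract a further $z_\alpha$ standard errors.

The threshold must be fixed beforehand, and its choice matters. In the breast cancer example of that paper, one rule makes 235 rejections at $\gamma=0.01$ and 480 at $\gamma=0.05$. It is natural to let the data decide, by raising $\gamma$ for as long as enough new p-values are gained. This amounts to maximizing $F_m(\gamma)-\gamma/q$. The case $q=1$ is the threshold selector of SGoF+ (Carvajal-Rodríguez and de Uña-Álvarez, 2011), and general $q$ gives the support line threshold of Soloff et al. (2024). A maximizer favours thresholds below which the true nulls happen to be too numerous. How many standard errors must then be subtracted?

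Two existing approaches give valid bounds after selection. The first uses envelopes that hold simultaneously for all thresholds; see Genovese and Wasserman (2004), Meinshausen and Rice (2006) or Meah et al. (2023). A common multiplier for all thresholds grows like $(2\log\log m)^{1/2}$. The second consists of corrections for the winner's curse, which adapt to the gaps between the winner and its competitors (Andrews et al., 2024; Zrnic and Fithian, 2024; Shi and Barber, 2026). Neither approach uses the shape of the p-value distribution.

We show that, in the independent two-groups model with a concave alternative distribution, an explicit constant multiplier suffices as $m\to\infty$. The null proportion must stay away from zero, and thresholds of order $1/m$ are excluded from the search. At $\alpha=0.05$ the constant is 2.27 for $q=0.2$ and 2.80 for $q=1$. It is best possible for wide search ranges, under condition (S) below. Under the same condition, no method that is valid without shape restrictions can keep its margin below a fixed number of standard errors, even on concave models.

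The main tool is a bound on Brownian noise at a maximizer. The standardized noise is known to have the $\chi_3$ distribution in two cases: the Brownian bridge without drift (Ferger, 2018), and Brownian motion with negative linear drift (Williams, 1974; see Ouaki and Pitman, 2022, equation (3.4)). We prove that these cases are least favourable among all concave drifts. To our knowledge this inequality is new.

Section 2 gives the methods and results. Section 3 tabulates the critical values, Section 4 shows the size of the correction in an example, and Section 5 discusses the limitations. All proofs are in the Appendix.

## 2 Methods and results

### 2.1 NSE control at a selected threshold

The pairs $(p_i,H_{0i})$ are independent and identically distributed. Here $H_{0i}=0$ denotes a true null, which has probability $\pi_0$. Null p-values are uniform and the others have distribution function $F^{(1)}$. Put
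$$F^1=(1-\pi_0)F^{(1)},\qquad F(\gamma)=\pi_0\gamma+F^1(\gamma),\qquad F_m^1(\gamma)=\frac1m\sum_{i=1}^m I(p_i\le\gamma,H_{0i}=1).$$
The actual number of $\gamma$-significant effects is $mF_m^1(\gamma)$, and the expected number is $mF^1(\gamma)$.

Fix $\pi_*\in(0,1)$. Let $\mathcal M$ be the class of models $(\pi_0,F^{(1)})$ with $\pi_0\ge\pi_*$, and let $\mathcal C$ be the subclass in which $F^{(1)}$ is concave. Concavity holds, for instance, for two-sided Gaussian tests with any distribution of effect sizes.

Fix $q\in(0,1]$ and $\bar\gamma\in(0,1/2]$. The search range is $\Gamma_m=[\epsilon_m,\bar\gamma]$, where $\epsilon_m<\bar\gamma$ and $m\epsilon_m\to\infty$. The selected threshold is
$$\hat\gamma=\text{the largest maximizer of }F_m(\gamma)-\gamma/q\text{ over }\Gamma_m .$$

**Definition 1.** *A rule that rejects the $N\le mF_m(\hat\gamma)$ nulls with the smallest p-values controls the NSE at $\hat\gamma$, at level $\alpha$ over a class $\mathcal P$, if*
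$$\limsup_{m\to\infty}\ \sup_{\mathcal P}P\big(N>mF_m^1(\hat\gamma)\big)\le\alpha .$$

The rules of de Uña-Álvarez (2023) can be written in a common form. Let $w\ge0$ be a nondecreasing function on $[0,1)$ with $\int w=1$ and $\int w^2<\infty$. Put $A(\gamma)=\int_0^\gamma w$ and
$$\hat\pi_0=\frac1m\sum_{i=1}^m w(p_i),\qquad \hat\sigma^2(\gamma)=\gamma\{1-2A(\gamma)\}\hat\pi_0+\frac{\gamma^2}{m}\sum_{i=1}^m w^2(p_i),$$
$$N_c(\gamma)=mF_m(\gamma)-m\gamma\hat\pi_0-c\,\{m\hat\sigma^2(\gamma)\}^{1/2}.$$
Decisions use the integer part of $N_c$, or zero if it is negative. With $c=z_\alpha$, three choices of $w$ are of interest:

- $w\equiv1$ gives the asymptotic SGoF rule (Carvajal-Rodríguez et al., 2009).
- $w(p)=I(p>\lambda)/(1-\lambda)$, with $0<\lambda<1$, gives the plug-in rule $N_S^\alpha$ based on Storey (2002).
- $w(p)=-\log(1-p)$ gives the plug-in rule $N_D^\alpha$ based on Dalmasso et al. (2005).

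The assumptions of this subsection are in force in Propositions 2–5.

### 2.2 Selected thresholds: basic inequality

Under $\mathcal C$, the selection criterion is a concave function plus empirical noise. The Gaussian version of the problem is as follows. For $\theta\ge0$, let $B$ be the continuous centred Gaussian process on $\{u\ge0:\theta u<1\}$ with
$$\operatorname{Cov}(B(u),B(u'))=u(1-\theta u'),\qquad u\le u'.$$
This is Brownian motion for $\theta=0$ and the Brownian bridge for $\theta=1$. Put $Z(u)=B(u)/\{u(1-\theta u)\}^{1/2}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Proposition 1.** *Let $0\le a<b$ with $\theta b<1$, let $g$ be continuous and convex on $[a,b]$, and let $\tau$ maximize $B-g$ over $[a,b]$. Then, for every $c>0$,*
$$P(Z(\tau)>c)\le P(\chi_3>c)=2\{1-\Phi(c)\}+2c\,\phi(c).$$

The bound depends neither on the drift nor on the interval, although the supremum of $Z$ near the origin is infinite. It is sharp, because the two cases of equality mentioned in Section 1 are limits of this setting.

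### 2.3 Selected thresholds: corrected rules

Near $\hat\gamma$ the p-value density is about $1/q$, so at most a fraction $q$ of the p-values there are null. Only part of the selected noise therefore enters the count of true nulls. This suggests defining
$$\Psi_q(c)=P\big(\sqrt q\,\chi_3+\sqrt{1-q}\,\zeta>c\big),$$
where $\zeta$ is an independent standard normal variable. For $0<\alpha<1/2$, let $c_{q,\alpha}$ solve $\Psi_q(c)=\alpha$. Since $\chi_3$ is stochastically larger than a standard normal variable, $\Psi_q\ge1-\Phi$ and $c_{q,\alpha}\ge z_\alpha$.

**Proposition 2.** *For every $c>0$,*
$$\limsup_{m\to\infty}\ \sup_{\mathcal C}P\big(N_c(\hat\gamma)>mF_m^1(\hat\gamma)\big)\le\Psi_q(c).$$
*In particular, $N_{c_{q,\alpha}}(\hat\gamma)$ controls the NSE at $\hat\gamma$, at level $\alpha$ over $\mathcal C$.*

For the converse we use the condition
$$m\epsilon_m^3\to0,\quad\text{and either }q<1\text{ or }w(0+)=0.\tag{S}$$
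Its second part covers both plug-in rules for all $q$, and SGoF for $q<1$.

**Proposition 3.** *Assume (S) and let $c>0$. As $m\to\infty$:*

*(a) $\sup_{\mathcal C}P(N_c(\hat\gamma)>mF_m^1(\hat\gamma))\to\Psi_q(c)$.*

*(b) $\sup_{\mathcal M}P(N_c(\hat\gamma)>mF_m^1(\hat\gamma))\to1$.*

*(c) Every rule $N$ based on the p-values that controls the NSE at $\hat\gamma$, at level $\alpha$ over $\mathcal M$, satisfies*
$$\liminf_{m\to\infty}\ \sup_{\mathcal C}P\big(N<N_c(\hat\gamma)\big)>0 .$$

By (a), $c_{q,\alpha}$ is the smallest valid constant. By (b), concavity cannot be dropped. Part (c) applies to all simultaneous envelopes and selective corrections that are valid over $\mathcal M$. However large $c$ is, each of them subtracts more than $c$ standard errors with non-vanishing probability in some concave models.

### 2.4 Selected thresholds: two variants

De Uña-Álvarez (2023) observed that a bound for the expected number of significant effects needs a larger variance term than a bound for the actual number. After selection, it also needs the full $\chi_3$ quantile for every $q$. Let $\tilde N_c(\gamma)$ be defined as $N_c(\gamma)$, with $\hat\sigma^2(\gamma)$ replaced by the empirical variance $\tilde\sigma^2(\gamma)$ of the values $I(p_i\le\gamma)-\gamma w(p_i)$.

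**Proposition 4.** *For every $c>0$,*
$$\limsup_{m\to\infty}\ \sup_{\mathcal C}P\big(\tilde N_c(\hat\gamma)>mF^1(\hat\gamma)\big)\le P(\chi_3>c),$$
*with equality under (S).*

The least favourable models have a nearly flat selection criterion. When the criterion has a clear peak, the correction can be dropped by a pretest in the manner of Andrews and Soares (2010). Let $\hat J$ be the set of $\gamma\in\Gamma_m$ at which $F_m(\gamma)-\gamma/q$ is within $(\hat\gamma/m)^{1/2}\log m$ of its maximum. Put $\hat c=z_\alpha$ if $|\gamma/\hat\gamma-1|\le1/\log m$ for all $\gamma\in\hat J$, and $\hat c=c_{q,\alpha}$ otherwise.

**Proposition 5.** *The rule $N_{\hat c}(\hat\gamma)$ controls the NSE at $\hat\gamma$, at level $\alpha$ over $\mathcal C$. Moreover, if $\epsilon_m\to0$, then $P(\hat c=z_\alpha)\to1$ under every fixed model in $\mathcal C$ with $F'(\gamma_0)=1/q$ and $F''(\gamma_0)<0$ at some $\gamma_0\in(0,\bar\gamma)$.*

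## 3 Numerical study

The density of $\chi_3$ is $2x^2\phi(x)$, $x>0$. For $q<1$, Gaussian integration by parts gives, with $k=\{q/(1-q)\}^{1/2}$,
$$\Psi_q(c)=2\int_c^\infty\phi(x)\Phi(kx)\,dx+2\phi(c)\Big\{qc\,\Phi(kc)+\sqrt{q(1-q)}\,\phi(kc)\Big\}.$$
Table 1 is obtained from this formula and the $\chi_3$ distribution; no simulation is involved. Its last row shows that an uncorrected 95% bound can have limiting coverage as low as 56%.

**Table 1.** Critical values, and the limiting worst-case coverage under (S) of the uncorrected rule with $\alpha=0.05$.

| | fixed $\gamma$ | $q=0.1$ | $q=0.2$ | $q=0.5$ | $q=1$ |
|---|---|---|---|---|---|
| Critical value, $\alpha=0.05$ | 1.64 | 2.11 | 2.27 | 2.55 | 2.80 |
| Critical value, $\alpha=0.01$ | 2.33 | 2.77 | 2.92 | 3.16 | 3.37 |
| Coverage with $z_{0.05}$ | 0.95 | 0.88 | 0.84 | 0.73 | 0.56 |

## 4 Real data illustration

The summaries of the Hedenfalk breast cancer data in de Uña-Álvarez (2023) show the size of the correction. There $m=3170$, Storey's estimate is $0.6763$, and 606 p-values lie below $0.05$. Hence $N_c(0.05)\approx498.8-10.86\,c$, which gives the published 480 rejections at $c=z_{0.05}$. Had this threshold been selected from the data, the corrected rule would make 474 rejections for $q=0.2$, 471 for $q=0.5$ and 468 for $q=1$. The loss is at most 2.5% of the discoveries. We have not computed $\hat\gamma$ from the raw p-values.

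## 5 Discussion

Under concavity, the threshold in NSE control can be selected by the support line criterion, and only one constant in the existing rules has to change. The same constant serves SGoF and both plug-in rules.

The results are asymptotic, and they concern this particular selector. They do not license an arbitrary choice from a plot of $N_c(\gamma)$ against $\gamma$, for which a simultaneous envelope remains appropriate. We also do not treat dependent p-values, fixed configurations of the hypotheses, or thresholds of order $1/m$. For SGoF with $q=1$ we have proved validity only.

## Appendix

We use the following standard facts, in which $W$ is a Brownian motion.

- For $\mu,\nu>0$, the first time at which $W$ meets the line $\nu+\mu t$ has density $\nu t^{-3/2}\phi((\nu+\mu t)/\sqrt t)$. The probability that they never meet is $1-e^{-2\mu\nu}$.
- A continuous Gaussian process on a compact interval, with nondegenerate increments, has almost surely a unique maximizer (Kim and Pollard, 1990, Lemma 2.6).
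- For a Gaussian vector with given means and variances, the probability that all coordinates exceed given levels is nondecreasing in the covariances (Slepian, 1962).

**Lemma 1.** *Let $c>0$, and let $[l_y,r_y]\subset(0,\infty)$, $y>0$, be nested intervals with $r_y/l_y=e^y$. Let $\ell_y$ be the affine function that equals $c\sqrt t$ at $t=l_y$ and $t=r_y$. With probability at least $P(\chi_3\le c)$, there is a $y$ such that $W\le\ell_y$ on $[0,\infty)$, with equality at some point of $[l_y,r_y]$.*

**Proof to Lemma 1.** Write $\ell_y(t)=\nu_y+\mu_yt$. Then
$$\mu_y=\frac{c}{\sqrt{l_y}+\sqrt{r_y}},\qquad \nu_y=\mu_y\sqrt{l_yr_y},\qquad \omega_y:=4\mu_y\nu_y=\frac{c^2}{\cosh^2(y/4)}.$$
By nestedness, $\log l_y$ and $\log r_y$ are 1-Lipschitz in $y$. Hence $\mu_y$ and $\nu_y$ are locally Lipschitz.

The substitution $t\mapsto l_yr_y/t$ preserves $[l_y,r_y]$ and $\ell_y(t)/\sqrt t$. It shows that
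$$D_y:=\nu_y\int_{l_y}^{r_y}t^{-3/2}\phi\Big(\frac{\ell_y(t)}{\sqrt t}\Big)dt=\mu_y\int_{l_y}^{r_y}t^{-1/2}\phi\Big(\frac{\ell_y(t)}{\sqrt t}\Big)dt .$$
Average these two expressions and substitute $v=\mu_y\sqrt t-\nu_y/\sqrt t$, as Shuster (1968) did for the inverse Gaussian law. Since $\ell_y(t)^2/t=v^2+\omega_y$,
$$D_y=e^{-\omega_y/2}P(\chi_1^2\le c^2-\omega_y).\tag{1}$$

Divide a compact interval $[y',y'']\subset(0,\infty)$ into $n$ equal parts, and let the subscript $j$ refer to the $j$th grid point. Let $S_j$ be the first time at which $W$ meets $\ell_{j+1}$, and put
$$E_j=\{S_j\in[l_j,r_j],\ W<\ell_j\text{ on }[S_j,\infty)\},\qquad 0\le j<n.$$
These events are disjoint. Indeed, concavity of $c\sqrt t$ gives $\ell_j\le\ell_i$ on $[l_i,r_i]$ whenever $i\le j$. So on $E_j$ we have $W<\ell_j$ throughout $[l_j,r_j]$. On $E_i$ with $i<j$, we have instead $W(S_i)=\ell_{i+1}(S_i)\ge\ell_j(S_i)$, with $S_i\in[l_j,r_j]$.

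By the strong Markov property, uniformly in $j$,
$$\begin{aligned}
P(E_j)&=\int_{l_j}^{r_j}\nu_{j+1}t^{-3/2}\phi\Big(\frac{\ell_{j+1}(t)}{\sqrt t}\Big)\Big[1-e^{-2\mu_j\{\ell_j(t)-\ell_{j+1}(t)\}}\Big]dt\\
&=2D_j\{\mu_j(\nu_j-\nu_{j+1})+\nu_j(\mu_j-\mu_{j+1})\}+O(n^{-2})\\
&=\tfrac12D_j(\omega_j-\omega_{j+1})+O(n^{-2}).
\end{aligned}$$
By (1), as $n\to\infty$,
$$P\Big(\bigcup_jE_j\Big)\to\int_{\omega_{y''}}^{\omega_{y'}}\tfrac12e^{-x/2}P(\chi_1^2\le c^2-x)\,dx.\tag{2}$$

On $E_j$, the path lies below $\max(\ell_j,\ell_{j+1})$ everywhere and meets $\ell_{j+1}$ in $[l_j,r_j]$. If $\bigcup_jE_j$ occurs for infinitely many $n$, a convergent subsequence of grid points and meeting times gives a $y$ as in the statement. By Fatou's lemma, this has probability at least the right side of (2). Finally let $y'\to0$ and $y''\to\infty$. The integral tends to $P(\chi_2^2+\chi_1^2\le c^2)=P(\chi_3\le c)$, with independent summands. ∎

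**Proof to Proposition 1.** The maximizer $\tau$ is almost surely unique. It is positive even if $a=0$, because $g(u)-g(0)\le Cu$ by convexity, whereas $\limsup_{u\downarrow0}B(u)/u=\infty$.

Put $\beta(u)=c\{u(1-\theta u)\}^{1/2}$, and suppose first that $a>0$. The function $h=\beta-g$ is continuous and strictly concave. As $x$ decreases from $\max h$ to $\min h$, the intervals
$$J_x=\{u\in[a,b]:h(u)\ge x\}$$
grow continuously from a point to $[a,b]$. Continue this family with the intervals $[a,b']$, letting $b'$ increase to $1/\theta$, where $1/0=\infty$.

Under the change of variables $t=u/(1-\theta u)$, the process $W(t)=(1+\theta t)B(u)$ is a Brownian motion. The same transformation takes $\beta$ to $c\sqrt t$ and affine functions to affine functions. The ratio of the transformed endpoints runs through $(1,\infty)$, so Lemma 1 applies. Thus, with probability at least $P(\chi_3\le c)$, the family contains an interval $[l,r]$, $l<r$, such that
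$$B\le\ell\text{ everywhere},\qquad B(u_0)=\ell(u_0)\text{ for some }u_0\in[l,r],\tag{3}$$
where $\ell$ is the affine function equal to $\beta$ at $l$ and $r$.

We claim that (3) implies $\tau\in[l,r]$. This is clear if $[l,r]\supset[a,b]$. Otherwise $[l,r]=J_x$ for some $x$. The convex function $d=x+g-\ell$ equals $x-h\le0$ at $l$ and $r$, so $d\le0$ on $[l,r]$. If $r<b$, then $d(r)=0\ge d(l)$, and convexity gives $d\ge0$ on $[r,b]$. Likewise, $d\ge0$ on $[a,l]$ if $l>a$. Hence, for $u\in[a,b]\setminus[l,r]$,
$$B(u)-g(u)\le\ell(u)-g(u)\le x\le\ell(u_0)-g(u_0)=B(u_0)-g(u_0).$$
The claim follows from uniqueness of $\tau$.

Since $\ell\le\beta$ on $[l,r]$, event (3) implies $B(\tau)\le\beta(\tau)$. This proves the result for $a>0$. If $a=0$, apply it on $[a',b]$ and let $a'\downarrow0$. The restricted maximizer is eventually equal to $\tau$. ∎

**Proof to Proposition 2.** Put $\kappa=1/q$. Take any sequence of models in $\mathcal C$, and suppress the dependence of $\pi_0$ and $F$ on $m$. It suffices to bound every subsequential limit of the error probability, so we pass to further subsequences freely.

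*Step 1: reduction to the true nulls.* Define
$$\xi_i(t)=I(H_{0i}=0)\{I(p_i\le t)-tw(p_i)\},\qquad T_m(t)=\frac1m\sum_i\xi_i(t).$$
Each $\xi_i(t)$ has mean zero and variance
$$\sigma^2(t)=\pi_0\Big[t\{1-2A(t)\}+t^2\int w^2\Big].$$
Monotonicity of $w$ gives $A(t)\le t$. The Cauchy–Schwarz inequality, applied separately on $[0,t]$ and $(t,1]$, gives
$$\sigma^2(t)\ge\pi_0\frac{t\{1-A(t)\}^2}{1-t}\ge\pi_0t(1-t).\tag{4}$$

Since $w\ge0$ and $1-2A\ge0$ on $\Gamma_m$, deleting the non-true nulls from the sums in $\hat\pi_0$ and $\hat\sigma^2$ can only decrease these quantities. By the law of large numbers, $\hat\sigma^2(t)\ge\{1-o_P(1)\}\sigma^2(t)$ uniformly on $\Gamma_m$. An error therefore implies
$$\sqrt m\,T_m(\hat\gamma)/\sigma(\hat\gamma)>c-o_P(1).\tag{5}$$

*Step 2: localization.* Put
$$\Delta(t)=\max_{\gamma\in\Gamma_m}\{F(\gamma)-\kappa\gamma\}-\{F(t)-\kappa t\}.$$
This function is continuous, convex and nonnegative on $\Gamma_m$, and it vanishes somewhere. Define
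$$\theta_m=\max\{t\in\Gamma_m:\Delta(t)\le\sqrt{t/m}\},\qquad g_m(s)=\sqrt{m/\theta_m}\,\Delta(\theta_ms),$$
$$X_m(s)=\sqrt{m/\theta_m}\,\{(F_m-F)(\theta_ms)-(F_m-F)(\theta_m)\}.$$
Then $m\theta_m\to\infty$, and $\hat s=\hat\gamma/\theta_m$ maximizes $X_m-g_m$ over $\Gamma_m/\theta_m$.

We have $g_m(1)\le1$. If $\theta_m<\bar\gamma$, then $g_m(1)=1$ and $g_m$ vanishes in $(0,1)$, so $g_m(s)\ge s$ for $s>1$ by convexity. For $K\ge2$, the set $I_{m,K}=\{g_m\le K\}$ is thus an interval in $(0,K]$ containing 1. On this interval,
$$\Big|\frac{F(\theta_ms')-F(\theta_ms)}{\theta_m}-\kappa(s'-s)\Big|\le\frac{K}{\sqrt{m\theta_m}}.\tag{6}$$

Conditioning on the number of p-values in $(t_1,t_2]$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives, for a universal constant $C_0$,
$$E\sup_{t,t'\in[t_1,t_2]}m\{(F_m-F)(t)-(F_m-F)(t')\}^2\le C_0\{F(t_2)-F(t_1)\}.\tag{7}$$
Hence $E\sup_{I_{m,K}}X_m^2\le C_0(\kappa+1)K$ once $m\theta_m\ge1$. If $2^jK<g_m(\hat s)\le2^{j+1}K$, then $X_m(\hat s)\ge g_m(\hat s)-g_m(1)\ge2^{j-1}K$. Markov's inequality and summation over $j\ge0$ yield
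$$P(\hat s\notin I_{m,K})\le C/K,\tag{8}$$
where $C$ depends only on $q$. It is enough, then, to fix $K$ and prove the bound $\Psi_q(c)$ for the maximizer over $I_{m,K}$.

*Step 3: the Gaussian limit.* Along a subsequence, $\pi_0\to\pi\ge\pi_*$, $\theta_m\to\theta\ge0$, and the endpoints of $I_{m,K}$ converge to $a\le1\le b$, with $\theta b\le1/2$. Put $Y_m(s)=\sqrt{m/\theta_m}\,T_m(\theta_ms)$. Extend $X_m$ and $Y_m$ from $I_{m,K}$ to $[0,K]$ by their values at the endpoints.

These are empirical processes of interval indicators divided by $\sqrt{\theta_m}$, and of bounded multiples of $I(H_{0i}=0)w(p_i)$. Their uniform entropy is bounded, and (6) controls their second moments and increments. The Lindeberg condition holds because $m\theta_m\to\infty$ and $\int w^2<\infty$. By the central limit theorem for classes changing with $m$ (van der Vaart, 1998, Theorem 19.28), $(X_m,Y_m)$ converges weakly along a subsequence, in the uniform norm, to a continuous centred Gaussian process $(X,Y)$.

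By (4), $U(s)=Y(s)/\{\operatorname{Var}Y(s)\}^{1/2}$ is well defined and continuous for positive $s\in[a,b]$. If $a=b$, the statistic in (5) is asymptotically standard normal, and $1-\Phi(c)\le\Psi_q(c)$ settles this case.

Suppose that $a<b$. Concavity gives $F(t)/t\ge\{F(t)-F(t')\}/(t-t')$ for $t'<t$. Also $1-F(t)\ge\pi_0(1-t)$. Together with (6), these imply, for $s\in(a,b)$,
$$\liminf_m\frac{F(\theta_ms)}{\theta_m}\ge\kappa s,\qquad 1-\theta\kappa s\ge\pi(1-\theta s).\tag{9}$$
In particular $\theta\kappa b<1$. By (6),
$$\operatorname{Var}\{X(s)-X(s')\}=\kappa|s-s'|(1-\theta\kappa|s-s'|).$$
So $X(s)$ and $B(\kappa s)$ have increments with the same joint law on $[a,b]$.

The convex functions $g_m$ take values in $[0,K]$ on $I_{m,K}$. Along a subsequence they converge locally uniformly on $(a,b)$ to a convex function $g$, which extends continuously to $[a,b]$. Whenever $s_m\in I_{m,K}$ and $s_m\to s$, we have $\liminf g_m(s_m)\ge g(s)$. At the endpoints, this follows by bounding $g_m$ below by the extension of an interior chord.

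Under an almost sure representation, every limit point of the maximizers of $X_m-g_m$ on $I_{m,K}$ therefore maximizes $X-g$. The latter process has a unique maximizer $\tau>0$. Consequently the statistic in (5) converges in distribution to $U(\tau)$.

*Step 4: covariance bounds.* Because $w$ is nondecreasing,
$$E\big[\xi_1(t)\{I(p_1\le t)-I(p_1\le t')\}\big]=
\begin{cases}
\pi_0\int_{t'}^t(1-tw)\le\pi_0(t-t')\{1-A(t)\},&t'<t,\\[4pt]
\pi_0t\int_t^{t'}w\le\pi_0t(t'-t)\dfrac{1-A(t)}{1-t},&t'>t.
\end{cases}$$
Divide by $\sigma(t)\sqrt{\theta_m}$, use (4), and take $t=\theta_ms$, $t'=\theta_ms'$. For $s,s'\in(a,b)$ we obtain
$$\operatorname{Cov}\{U(s),X(s)-X(s')\}\le
\begin{cases}
(s-s')\{\pi(1-\theta s)/s\}^{1/2},&s'<s,\\
\theta(s'-s)\{\pi s/(1-\theta s)\}^{1/2},&s'>s.
\end{cases}\tag{10}$$
For the process of Proposition 1,
$$\operatorname{Cov}\{Z(u),B(u)-B(u')\}=
\begin{cases}
(u-u')\{(1-\theta u)/u\}^{1/2},&u'<u,\\
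\theta(u'-u)\{u/(1-\theta u)\}^{1/2},&u'>u.
\end{cases}\tag{11}$$
Put $X^*(s)=B(\kappa s)$ and $U^*(s)=\sqrt q\,Z(\kappa s)+\sqrt{1-q}\,\zeta$, with $\zeta$ independent of $B$. By (11), the covariances of $U^*(s)$ with $X^*(s)-X^*(s')$ in the two cases are
$$(s-s')\{(1-\theta\kappa s)/s\}^{1/2}\qquad\text{and}\qquad\kappa\theta(s'-s)\{s/(1-\theta\kappa s)\}^{1/2}.$$
The first dominates its counterpart in (10) by (9). The second does so because $\kappa\ge1\ge\pi$.

*Step 5: comparison.* Let $G\subset(a,b)$ be finite. Let $\tau_G$ and $\tau_G^*$ maximize $X-g$ and $X^*-g$ over $G$. Up to a null set, the event $\{\tau_G=s,\ U(s)>x\}$ is
$$\{U(s)>x,\ \ X(s)-X(s')>g(s)-g(s')\text{ for all }s'\in G\setminus\{s\}\}.$$
Passing to the starred variables leaves all variances, and all covariances between increments, unchanged. By Step 4, it does not decrease the remaining covariances. Slepian's inequality, summed over $s\in G$, gives
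$$P(U(\tau_G)>x)\le P(U^*(\tau_G^*)>x).$$
Let $G$ increase to a dense set. The grid maximizers converge almost surely to $\tau$ and to the maximizer $\tau^*$ of $X^*-g$. By Proposition 1 and the independence of $\zeta$,
$$P(U(\tau)>x)\le P(U^*(\tau^*)\ge x)\le\Psi_q(x).$$
Letting $x\uparrow c$ gives $P(U(\tau)\ge c)\le\Psi_q(c)$. The result follows from (5) and (8) on letting $K\to\infty$. ∎

**Remark 1.** In this proof, $\bar\gamma\le1/2$ rather than $\bar\gamma<1$ was needed only for $1-2A\ge0$. For SGoF and Storey's rule we have $\hat\sigma^2=(\hat\pi_0/\pi_0)\sigma^2$, so that inequality is unnecessary. Proposition 2 holds for these two rules with any $\bar\gamma<1$.

**Proof to Proposition 3.** Fix $L>1$ and a continuously differentiable function $g$ on $[1,L]$. If $q<1$, put $\theta_m=\epsilon_m$. If $q=1$, put
$$\theta_m=m^{-1/3}\min\{\log m,\ w(m^{-1/4})^{-1/3}\},$$
with $0^{-1/3}=\infty$. In both cases let $1-\pi_0=\theta_m\{(\kappa-1)L+1\}$. Condition (S) gives $\theta_m\to0$, $\theta_m\ge\epsilon_m$ eventually, and
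$$\sqrt{m\theta_m}\,(\kappa-\pi_0)\to\infty,\qquad\sqrt{m\theta_m}\,(1-\pi_0)\,w(L\theta_m)\to0.\tag{12}$$

Let the p-value density be
$$f(t)=\begin{cases}\kappa-(m\theta_m)^{-1/2}g'(t/\theta_m),&\theta_m<t\le L\theta_m,\\ \pi_0,&t>L\theta_m,\end{cases}$$
and constant on $[0,\theta_m]$. The constant that makes $f$ integrate to one tends to $\kappa+1$. By (12), $f\ge\pi_0$ for large $m$. This defines a model in $\mathcal M$, which lies in $\mathcal C$ if $g$ is convex.

The rescaled drift $\sqrt{m/\theta_m}\{F(\theta_ms)-\kappa\theta_ms\}$ has slope $-g'$ on $[1,L]$. Its slope tends to $+\infty$ for $s<1$ and to $-\infty$ for $s>L$. By (7), applied on dyadic intervals as in Step 2, the distance from $\hat s$ to $[1,L]$ tends to zero in probability.

As in Step 3, $(X_m,Y_m)$ has a continuous Gaussian limit on $[0,L+1]$. Computing covariances shows that on $[1,L]$ the limit can be written as
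$$X(s)=W(\kappa s)-W(\kappa),\qquad Y(s)=qW(\kappa s)+\sqrt{1-q}\,W'(s),$$
for independent Brownian motions $W$ and $W'$. Thus $\hat s$ converges, jointly with these processes, to the maximizer $\tau$ of $W(\kappa s)-g(s)$ on $[1,L]$.

By the second part of (12), the non-true nulls contribute $o_P(\sqrt{m\theta_m})$ to $m\hat\gamma\hat\pi_0$. Also $\hat\sigma^2(\hat\gamma)/\hat\gamma\to1$ in probability, and rounding is negligible. With $Z_g=W(\kappa\tau)/\sqrt{\kappa\tau}$, it follows that
$$\liminf_mP\big(N_c(\hat\gamma)>mF_m^1(\hat\gamma)\big)\ge P\big(\sqrt q\,Z_g+\sqrt{1-q}\,\zeta>c\big),\tag{13}$$
where $\zeta=W'(\tau)/\sqrt\tau$ is standard normal and independent of $W$.

(a) Take $g(s)=\mu s$ with $\mu>0$. Let $\tau_\mu$ maximize $W(\kappa s)-\mu s$ over $[0,\infty)$. Then $W(\kappa\tau_\mu)/\sqrt{\kappa\tau_\mu}$ has the $\chi_3$ distribution (Ouaki and Pitman, 2022, equation (3.4)). By scaling, $\mu^2\tau_\mu$ has a law on $(0,\infty)$ that does not depend on $\mu$. Hence $P(\tau=\tau_\mu)\to1$ as first $L\to\infty$ and then $\mu\to0$. The right side of (13) tends to $\Psi_q(c)$, and Proposition 2 gives the matching upper bound.

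(b) Take $g(s)=M\sqrt{\kappa s}$. Then $Z_g>M$ exactly when $W(\kappa s)>M\sqrt{\kappa s}$ for some $s\in[1,L]$. By the law of the iterated logarithm, this has probability tending to one as $L\to\infty$. Now let $M\to\infty$ in (13).

(c) Choose $M$ and $L$ in (b) so that the right side of (13) exceeds $\alpha$. Let $P_g$ be the resulting law of the p-values. The event $E=\{N<N_c(\hat\gamma)\}$ contains $\{N\le mF_m^1(\hat\gamma)<N_c(\hat\gamma)\}$, so $\liminf P_g(E)>0$.

Let $P_0$ be the concave model with the same $L$ and with $g=0$. The two p-value densities differ by $O((m\theta_m)^{-1/2})$ on $[0,L\theta_m]$ and agree elsewhere. Their chi-squared divergence is therefore $O(1/m)$. The Cauchy–Schwarz inequality gives
$$P_g(E)^2\le\{1+O(1/m)\}^mP_0(E),$$
so $\liminf P_0(E)>0$. ∎

**Proof to Proposition 4.** Put $\eta_t(p)=I(p\le t)-tw(p)$ and $V(t)=\operatorname{Var}\eta_t(p_1)$. Since $E\eta_t(p_1)\le F^1(t)$, an error implies that the centred sample mean of $\eta_t$ exceeds $c\,\tilde\sigma(t)/\sqrt m$ at $t=\hat\gamma$.

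Let $k(t)=\operatorname{Cov}\{\eta_t(p_1),I(p_1\le t)\}$. Monotonicity of $w$ and the Cauchy–Schwarz inequality give
$$F(1-F)\le k\le\{VF(1-F)\}^{1/2}.\tag{14}$$
Concavity gives $F(t)\ge t$. Hence $V\ge F(1-F)\ge\pi_*t/2$ on $\Gamma_m$, and $w^2(p_1)$ is uniformly integrable over $\mathcal C$.

Doob's inequality for the reverse martingale $F_m/F$ gives $\sup_{\Gamma_m}|F_m/F-1|=o_P(1)$. In the expansion of $\tilde\sigma^2(t)$, the terms other than $F_m(1-F_m)$ carry a factor $t$. By the uniform law of large numbers, they differ from their population versions by $t\,o_P(1)$. Thus $\tilde\sigma^2/V\to1$ in probability, uniformly on $\Gamma_m$.

Repeat Steps 2 and 3, with $Y_m(s)$ now equal to $\{m/F(\theta_m)\}^{1/2}$ times the centred sample mean of $\eta_{\theta_ms}$. Joint Gaussian convergence along a subsequence follows from
$$Y_m(s)=Y_m(1)+\Big\{\frac{\theta_m}{F(\theta_m)}\Big\}^{1/2}\Big\{X_m(s)-(s-1)\sqrt{m\theta_m}\,(\hat\pi_0-E\hat\pi_0)\Big\}$$
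and the Lindeberg theorem. The limiting variance is at least $\pi_*\min(s,1)/2$. The case $a=b$ is as before, so suppose that $a<b$.

Since $\eta_t(p)$ is nonincreasing in $p$, its conditional mean on $(t',t]$ is at most that on $[0,t]$. Its conditional mean on $(t,t']$ is at least that on $(t,1]$. With (14), this gives
$$\frac{\operatorname{Cov}\{\eta_t(p_1),I(p_1\le t)-I(p_1\le t')\}}{V(t)^{1/2}}\le
\begin{cases}
\{F(t)-F(t')\}\,[\{1-F(t)\}/F(t)]^{1/2},&t'<t,\\
\{F(t')-F(t)\}\,[F(t)/\{1-F(t)\}]^{1/2},&t'>t.
\end{cases}$$
Divide by $\sqrt{\theta_m}$ and pass to the limit. There are two cases.

- If $\theta>0$, then by (6) and (9), along a subsequence, $F(\theta_ms)/\theta_m\to u(s)=u_0+\kappa s$ with $u_0\ge0$. Also $\theta u(b)\le1-\pi/2$. The limiting bounds are exactly (11) at $u(s)$ and $u(s')$.
- If $\theta=0$, put $u(s)=\kappa s$. By (9), the first bound is in the limit at most the first line of (11). The second bound tends to zero.

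Step 5, with $X^*(s)=B(u(s))$ and $U^*(s)=Z(u(s))$, now proves the inequality.

For equality under (S), use the models of Proposition 3(a). There $F(\theta_ms)/\theta_m\to1+\kappa s$ on $[1,L]$, and the bias is negligible by (12). The standardized error converges in distribution to
$$\{W(\kappa\tau)+\zeta'\}/(1+\kappa\tau)^{1/2},$$
with $\zeta'$ standard normal. As $L\to\infty$ and then $\mu\to0$, we have $\tau\to\infty$ in probability, and this variable converges in distribution to $\chi_3$. ∎

**Proof to Proposition 5.** Follow the proof to Proposition 2, on the event $\hat s\in I_{m,K}$. If $a=b$, the limit is standard normal and $\hat c\ge z_\alpha$ suffices.

If $a<b$, the oscillation of $X_m-g_m$ on $I_{m,K}$ is $O_P(1)$. On the same scale, the tolerance defining $\hat J$ is $\sqrt{\hat s}\log m$, which tends to infinity in probability. Outside an event of vanishing probability, $\hat J$ therefore contains $\theta_mI_{m,K}$, which forces $\hat c=c_{q,\alpha}$. In both cases the limiting error probability is at most $\alpha+C/K$, and $K$ is arbitrary.

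In the fixed model of the statement, convexity and $F''(\gamma_0)<0$ give $\Delta(\gamma)\ge\delta(\gamma-\gamma_0)^2$ on $\Gamma_m$, for some $\delta>0$ and all large $m$. Since $\sup|F_m-F|=O_P(m^{-1/2})$, all of $\hat J$ lies within $O_P(m^{-1/4}\sqrt{\log m})$ of $\gamma_0$. Hence $P(\hat c=z_\alpha)\to1$. ∎
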